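# One-Way Influence Alone Identifies Generic Latent Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Modules learned from sequential data can be reused reliably only if the data determine them. The identifiability theorem behind MoRe [1] obtains this from the independence of the latent layers given the past. That property is lost under cross-layer instantaneous effects, shared noise, or slow sampling. We show that, for generic mechanisms, the direction of influence is enough. For every latent graph with self-lags and a dense $G_\delta$ set of nonparametric mechanisms, every measurable representation that evolves autonomously is an invertible function of an ancestral set of true layers. The hierarchy and its depth are therefore determined by the law of two observations at an unknown time gap, with arbitrary instantaneous dependence and measurable injective mixing. The remaining triangular ambiguity is unavoidable, and it disappears wherever conditional independence does hold. We also prove a stability theorem that is uniform over all encoders, and an explicit necessary and sufficient condition for a class of additive-noise models.

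## 1 Introduction

A continual learner has to decide which parts of its representation to keep as new data arrive. Sun et al. [1] base this decision on a hierarchy of latent layers in which fundamental layers drive specific ones and receive no feedback. Their Theorem 1 identifies the layers under a smooth positive transition density (A1) and a linear independence condition on its log-derivatives (A2). The number and width of the layers are known, and the two models being compared are related by a $C^3$ diffeomorphism.

The proof of that theorem does not use the direction of influence. It uses the independence of the current layers given the past, in both the true and the estimated model. This independence is fragile. A fast effect between layers destroys it, as does a common disturbance or a skipped time step [10]. The absence of feedback survives all three.

Existing results that allow instantaneous dependence substitute other information: interventions [7], grouped observations [8], a sparse Markov network [3], or auxiliary variables with bounds on the number of edges [4]. In a general hierarchy none of this is available. The last mechanism may involve every current and past variable, so no mixed derivative of the log-density has to vanish. Absence of feedback constrains only integrals of the density, and it calls for a different argument.

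We make three contributions. (1) For generic mechanisms, we classify all autonomous representations and deduce exactly what the hierarchical mask identifies (Theorems 1 and 2). This removes cross-layer independence, knowledge of the depth and widths, smoothness of the mixing, and the need to observe consecutive steps. (2) For additive models with Laplace-mixture noise, we replace genericity by a checkable necessary and sufficient condition (Theorem 3). (3) We show that nearly autonomous encoders are close to ancestral sets, which gives a population guarantee for the first-layer penalty proposed in [1] (Theorem 4).

Our generic condition replaces A2 and does not follow from it. Example 1 shows that A2 cannot yield these conclusions.

## 2 Problem Setting

**Data Generating Process.** The observation is $X_t=g(Z_t)$, where $Z_t\in\mathbb R^n$ and $Z_0$ has an arbitrary law. Coordinate $i$ has instantaneous parents $\mathrm{pa}^0(i)\subseteq\{1,\dots,i-1\}$ and delayed parents $\mathrm{pa}^1(i)\subseteq[n]$, with $i\in\mathrm{pa}^1(i)$. It is generated from these parents and an independent noise. The transition density is thus
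$$p(z\mid w)=\prod_{i=1}^n p_i\big(z_i\mid z_{\mathrm{pa}^0(i)},\,w_{\mathrm{pa}^1(i)}\big).\tag{1}$$

Write $j\to i$ if $j$ is a parent of $i$ of either kind. The *layers* are the $d$ strongly connected components of this graph, and they may have different widths. A set $S\subseteq[n]$ is *ancestral* if it contains all parents of its members. Every ancestral set is a union of layers.

The model of [1] confines instantaneous edges to its layers. At the other extreme, take $\mathrm{pa}^0(i)=\{1,\dots,i-1\}$, and let $\mathrm{pa}^1(i)$ consist of the layer of $i$ and all earlier layers. Then (1) is just the chain rule for a hierarchy with arbitrarily dependent noise.

Fix $r\in\{0,1,\dots,\infty\}$. Let $\mathcal P$ be the space of tuples $(p_1,\dots,p_n)$ of positive $C^r$ conditional densities, with locally uniform convergence of derivatives up to order $r$. The choice $r=3$ corresponds to A1.

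**Autonomous Representations.** An *encoder* is a Borel map $\phi$ from observations to a standard Borel space. It need not be continuous or invertible. For an integer $\tau\ge1$, we call it *$\tau$-autonomous* if
$$\phi(X_t)\perp\!\!\!\perp X_{t-\tau}\mid\phi(X_{t-\tau}).$$
We always take $t>\tau$, so that the laws of $Z_{t-\tau}$ and $Z_t$ are equivalent to Lebesgue measure. We write $U\simeq U'$ if each of two random variables is almost surely a Borel function of the other.

**Estimated Models.** An estimated model has any number $\hat d$ of layers, taking values in standard Borel spaces, and a Borel injective mixing function $\hat g$. It satisfies
$$\hat X_s=\hat g(\hat Z_s),\qquad \hat Z^b_s=\hat h_b\big(\hat Z_s^{<b},\,\hat Z_{s-1}^{\le b},\,\hat\epsilon_s\big).\tag{2}$$
The noise $\hat\epsilon_s$ is independent of everything generated before time $s$, and *all layers may share it*. The layers recovered from the data are $Y_t=\hat g^{-1}(X_t)$.

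**Example 1 (A Linear Hierarchy).** With independent logistic noises, let
$$Z^1_t=\tfrac12Z^1_{t-1}+\epsilon^1_t,\qquad Z^2_t=\tfrac14Z^1_{t-1}+\tfrac14Z^2_{t-1}+\epsilon^2_t .$$
Let $\sigma$ be the second derivative of the logistic log-density. Up to sign, the four functions in A2 of [1] are
$$\sigma(\epsilon^1)(\tfrac12,0),\quad \sigma'(\epsilon^1)(\tfrac12,0),\quad \sigma(\epsilon^2)(\tfrac14,\tfrac14),\quad \sigma'(\epsilon^2)(\tfrac14,\tfrac14).$$
They are linearly independent functions of the past, because $\sigma$ is even and nonconstant. So A1 and A2 hold.

Given $Z_{t-2}$, the two current layers have covariance $\frac18\mathrm{Var}(\epsilon^1)$. Observing every second step therefore breaks the independence used in [1].

Moreover, $U_t=Z^2_t-Z^1_t$ satisfies $U_t=\frac14U_{t-1}+\epsilon_t^2-\epsilon_t^1$. Thus $(U,Z^1)$ is a model of the form (2) whose first layer mixes the true layers. Any theorem about the class (2) must exclude some models that satisfy A1 and A2.

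## 3 Theoretical Guarantees

Theorem 1 classifies the autonomous encoders, and Theorem 2 applies the classification to estimated models. Theorem 3 treats additive noise. Complete proofs are in Appendix A.

**Theorem 1 (Identifiability of Latent Variables).** *For every graph as in Section 2, there is a dense $G_\delta$ set $\mathcal R\subseteq\mathcal P$ with the following property. Assume:*

- **B1 (Injective Mixing).** *The map $g$ is Borel and injective.*
- **B2 (Generic Variability).** *The mechanisms $(p_1,\dots,p_n)$ belong to $\mathcal R$.*

*Then:*

*(a) For every $\tau\ge1$, an encoder $\phi$ is $\tau$-autonomous if and only if $\phi(X_t)\simeq Z_{t,S}$ for an ancestral set $S$.*

*(b) If $\phi(X_t)\perp\!\!\!\perp\phi'(X_t)\mid X_{t-1}$, then $\phi(X_t)$ and $\phi'(X_t)$ are functions of disjoint sets of latents.*

The set $\mathcal R$ does not depend on the mixing function, the encoders, the initial law, or the gap.

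**Proof Sketch.** Suppose an autonomous encoder depends on $z_i$. Taking a conditional expectation produces a continuous function of the encoder that still depends on $z_i$. We show that the conditional expectations of its first $2n+1$ powers determine the past value of $z_i$. By autonomy, the encoder determines it too.

The difficulty is that this must hold for all measurable encoders at once. Weak-* compactness places the failures in countably many closed subsets of $\mathcal P$. To escape one of them, we approximate the transition operator by one of finite rank on a large box. Every bounded function then enters through finitely many parameters, and a dimension count applies.

**Theorem 2 (Identification of the Hierarchy).** *Assume B1, B2, and:*

- **B3 (Hierarchical Mask).** *The estimated model has the form (2). No recovered layer is almost surely a function of the earlier ones, and in particular the first is not constant.*

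*Suppose $(X_{t-\tau},X_t)$ and $(\hat X_{s-\hat\tau},\hat X_s)$ have the same law for some times $t,s$ and gaps $\tau,\hat\tau\ge1$. Then:*

*(a) There is a partition $B_1,\dots,B_{\hat d}$ of $[n]$ into nonempty unions of true layers such that every $S_b=B_1\cup\dots\cup B_b$ is ancestral and*
$$Y_t^{\le b}\simeq Z_{t,S_b}.$$
*Hence $\hat d\le d$. If $\hat d=d$, each $B_b$ is one true layer and their order respects all edges.*

*(b) Conversely, take any such partition and any Borel bijection $h$ for which each $h^{\le b}(z)$ is an injective function of $z_{S_b}$. Then $\hat Z=h(Z)$ and $\hat g=g\circ h^{-1}$ satisfy B3 and reproduce the entire observed process.*

*(c) If $\tau=1$ and $Y_t^b\perp\!\!\!\perp Y_t^{<b}\mid X_{t-1}$ for some $b$, then $Y^b_t\simeq Z_{t,B_b}$ and no instantaneous edge enters $B_b$. If $Y_t^b$ also consists of $|B_b|$ nonconstant coordinates that are pairwise independent given $X_{t-1}$, then each of them is equivalent to one true latent.*

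**Proof Sketch.** Every prefix $Y^{\le b}$ is autonomous at every gap, so Theorem 1(a) gives a chain of ancestral sets. Theorem 1(b) removes the dependence of $Y^b$ on the earlier sets.

By (a) and (b), the true depth is the largest $\hat d$ that fits the data. The order of the $d$ layers is unique exactly when, in one admissible order, each consecutive pair is joined by an edge. Condition A5 of [1] asks instead for all forward edges. If $\hat g^{-1}\circ g$ is a diffeomorphism of $\mathbb R^n$, recovered layer $b$ also has the correct width $|B_b|$.

Part (c) returns the conclusions of [1, Theorem 1] for generic mechanisms. Suppose the true latents form blocks that are connected by instantaneous edges, as A2 forces. Suppose the estimated model has equally many layers and that these are conditionally independent. Then every $B_b$ is a nonempty union of blocks, hence a single block, and $Y_t^b\simeq Z_{t,B_b}$. Without instantaneous effects, (c) gives component-wise identification.

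The next result shows that explicit hypotheses can take the place of B2. Call an encoder *regular* if $\phi\circ g$ is a $C^\infty$ submersion with connected fibers.

**Theorem 3 (An Exact Criterion for Additive Noise).** *Assume B1, and replace (1) by $Z_t=f(Z_{t-1})+\epsilon_t$, where $f$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$. Draw $j\to i$ when $\partial_jf_i\not\equiv0$. Assume that the i.i.d. noise satisfies:*

- **B4 (Laplace-Mixture Noise).** *$\epsilon=\zeta+\sum_{l=1}^L\eta_la_l$, where the vectors $a_l$ span $\mathbb R^n$, the $\eta_l$ are standard Laplace, and $\zeta,\eta_1,\dots,\eta_L$ are independent. The differences of the atoms of $\zeta$ generate a dense subgroup of $\mathbb R^n$.*

*Then a regular encoder is $1$-autonomous if and only if the fibers of $\phi\circ g$ are the cosets of a subspace invariant under every Jacobian $Df(w)$.*

*Consequently, Theorem 2(a) with $\tau=1$ holds for all estimated models in which $\hat g^{-1}\circ g$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$ if and only if:*

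- **B5 (Jacobian Variability).** *Every subspace invariant under all $Df(w)$ is spanned by coordinate vectors.*

**Proof Sketch.** Laplace noise can be undone by a differential operator. Applying that operator to oscillating functions of the encoder shows that $f+s$ preserves the tangent spaces of the fibers, for every atom $s$. These tangent spaces are then invariant under a dense group of translations, so they are constant.

Condition B4 allows dependent noise coordinates. By Kronecker's theorem, $n+2$ atoms at almost any positions suffice. Any noise density can be approximated in total variation by laws satisfying B4: add atoms of small mass and take short vectors $a_l$.

Condition B5 holds if the nonzero entries of $Df$ include the diagonal and are linearly independent functions. The span of the Jacobians then contains all diagonal matrices. An example is
$$f(w)=\big(\tfrac12w_1+\tfrac14\tanh w_1,\ \ \tfrac12w_2+\tfrac14\tanh w_2+\sin w_1\big).$$

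## 4 Method

Theorem 1 leads to a population criterion that needs no decoder:
$$\mathcal L(\phi)=I\big(\phi(X_t);\,X_{t-\tau}\mid\phi(X_{t-\tau})\big).$$
For $\tau=1$, this is the first-layer penalty in the layer-wise estimator of [1]. Under B1 and B2, its zeros are exactly the ancestral sets, up to $\simeq$. Start from a constant encoder and repeatedly pass to a minimal, strictly more informative zero of $\mathcal L$. Each step adds one true layer, and the procedure ends after $d$ steps.

An optimizer will only make $\mathcal L$ small. The classification is stable under this relaxation, with no restriction on the encoder class.

**Theorem 4 (Stability).** *Assume B1 and B2, fix $t>\tau$, and put $W=Z_{t-\tau}$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. For each encoder with $\mathcal L(\phi)\le\delta$, there is an ancestral set $S$ such that*
$$\big\|\,\mathbb E[u(W)\mid\phi(X_{t-\tau})]-\mathbb E[u(W)\mid W_S]\,\big\|_{L^2}\le\varepsilon$$
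*for all $1$-Lipschitz functions $u$ with $|u|\le1$.*

**Proof Sketch.** Along a sequence with $\mathcal L\to0$, the functions that the encoders approximate form an exactly invariant algebra. The argument for Theorem 1 identifies this algebra, and it also shows that no other information survives in the limit.

## 5 Related Work

The closest result is [1, Theorem 1]. It follows temporal nonlinear ICA [2, 6] in differentiating a factorized log-density. The extensions in [3, 4] handle instantaneous effects through the Markov network, and [5] identifies structural roles from the supports of derivatives. All three impose a sparsity or minimality condition on the estimated model. Theorem 2(a) imposes none, and it applies when the Markov network is complete. We know of no earlier nonparametric identification of a latent hierarchy from the absence of feedback alone.

Autonomy is strong lumpability [11], and it is closely related to dynamical independence [12]. Vershik [20] studies generic Markov operators in a weak topology, where typical transitions are singular. Boeken, Forré and Mooij [13] prove that faithfulness is topologically typical for the finitely many independence statements among given variables. We use their interpolation of mechanisms in the last step of Proposition 1. The other steps must control all measurable functions of the variables. Their dimension count is in the tradition of generic embedding and identification theorems [14, 15].

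The correspondence between *linear* lumpings and common invariant subspaces of Jacobians is due to Li and Rabitz [16]. Theorem 3 shows that under B4 there are no other regular lumpings. Span conditions on Jacobians appear in [9], Laplace-like kinks are used for nonlinear ICA in [17], and testing against oscillations is standard [18]. The limiting algebra in Theorem 4 is Kudō's lower limit of $\sigma$-algebras [19].

## 6 Conclusion

For generic mechanisms, the only self-contained parts of a latent process are those prescribed by its graph. The hierarchy can therefore be recovered under shared noise, fast cross-layer effects, and an unknown sampling gap. Conditional independence is needed only to separate a layer from those below it.

## References

[1] J. Sun, B. Sun, Rasmy M. H., X. Song, K. Zhang. MoRe: Modular representations for continual representation learning on sequential data. arXiv:2605.14364, 2026.

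[2] W. Yao, G. Chen, K. Zhang. Temporally disentangled representation learning. NeurIPS, 2022.

[3] Z. Li et al. On the identification of temporally causal representation with instantaneous dependence. ICLR, 2025.

[4] T. Yamada, H. Morioka, Y. Kawahara. Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452, 2026.

[5] X. Li, K. Zhang, Y. Zheng. Where latents belong and how they flow: Joint identification of structural roles. arXiv:2610.23074, 2026.

[6] A. Hyvärinen, H. Morioka. Nonlinear ICA of temporally dependent stationary sources. AISTATS, 2017.

[7] P. Lippe et al. Causal representation learning for instantaneous and temporal effects in interactive systems. ICLR, 2023.

[8] H. Morioka, A. Hyvärinen. Causal representation learning made identifiable by grouping of observational variables. ICML, 2024.

[9] S. Lachapelle et al. Disentanglement via mechanism sparsity regularization. CLeaR, 2022.

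[10] M. Gong, K. Zhang, B. Schölkopf, D. Tao, P. Geiger. Discovering temporal causal relations from subsampled data. ICML, 2015.

[11] J. Kemeny, J. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[12] L. Barnett, A. Seth. Dynamical independence: Discovering emergent macroscopic processes in complex dynamical systems. Phys. Rev. E 108, 2023.

[13] P. Boeken, P. Forré, J. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004.

[14] T. Sauer, J. Yorke, M. Casdagli. Embedology. J. Stat. Phys. 65, 1991.

[15] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci. 12, 2002.

[16] G. Li, H. Rabitz. A general analysis of exact lumping in chemical kinetics. Chem. Eng. Sci. 44, 1989.

[17] I. Manring, K. Huang. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

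[18] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[19] H. Kudō. A note on the strong convergence of $\sigma$-algebras. Ann. Probab. 2, 1974.

[20] A. Vershik. What does a generic Markov operator look like. arXiv:math/0510320, 2005.

## Appendix A. Definitions and Proofs

### A.1 Definitions

Functions on $\mathbb R^n$ are identified when they agree almost everywhere. Let $\mathbb B$ be the unit ball of $L^\infty(\mathbb R^n)$ with the weak-* topology, which is compact and metrizable. The transition operator is
$$PF(w)=\int F(z)\,p(z\mid w)\,dz.$$
It acts on tuples entry by entry.

**Lemma 1.** *The space $\mathcal P$ is Polish, and each $PF$ is continuous. If $p^{(m)}\to p$ in $\mathcal P$ and $F_m\to F$ in $\mathbb B$, then $P^{(m)}F_m\to PF$ locally uniformly, and hence in $\mathbb B$.*

*Proof.* In the separable Fréchet space $C^r$, positivity of $p_i(x\mid u)$ is a $G_\delta$ condition. The inequalities $\int_{-R}^Rp_i(x\mid u)\,dx\le1$ are closed conditions. Given these, Dini's theorem shows that normalization is equivalent to the following: for every $k$ there is $R$ with
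$$\min_{|u|\le k}\int_{-R}^Rp_i(x\mid u)\,dx>1-1/k.$$
This is also a $G_\delta$ condition, so $\mathcal P$ is Polish.

If $w_m\to w$, then $p^{(m)}(\cdot\mid w_m)\to p(\cdot\mid w)$ pointwise, and hence in $L^1$ by Scheffé's lemma. Therefore $P^{(m)}F_m(w_m)\to PF(w)$, which gives the remaining claims. ∎

We say that $F\in L^\infty$ *depends on $z_i$* if $\partial_iF\neq0$ as a distribution. A function that depends on no coordinate outside $S$ is a function of $z_S$.

**Definition 1 (Free Tuples).** An *$(i,N)$-test* $\omega$ consists of functions $\beta_1,\dots,\beta_N\in C_c^\infty(\mathbb R)$ of integral $0$ and functions $\rho_j\in C_c^\infty(\mathbb R)$, $j\ne i$, of integral $1$. For $F\in(L^\infty)^N$, put
$$\Delta_\omega(F)=\det\Big[\int F_\nu(z)\,\beta_l(z_i)\prod_{j\ne i}\rho_j(z_j)\,dz\Big]_{\nu,l\le N}.$$
The tuple $F$ is *$i$-free* if $\Delta_\omega(F)\ne0$ for some $(i,N)$-test $\omega$.

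The map $\Delta_\omega$ is weak-* continuous. By separability of $L^1$, a fixed countable family of tests detects every free tuple.

**Lemma 2.** *(a) A single function is $i$-free if and only if it depends on $z_i$.*

*(b) A bounded continuous tuple $F$ is $i$-free if $1,F_1,\dots,F_N$ are linearly independent on some line $u+\mathbb Re_i$.*

*Proof.* (a) Test functions of integral $0$ are exactly the derivatives of test functions, and those of integral $1$ span $C_c^\infty(\mathbb R)$. So $F$ fails to be $i$-free exactly when $\partial_iF$ vanishes on all tensor products, that is, when $\partial_iF=0$.

(b) Integrating $F$ along the line against test functions of integral $0$ defines a linear map into $\mathbb R^N$. It is onto, since otherwise a nontrivial combination of the $F_\nu$ would be constant on the line. Choose $\beta_1,\dots,\beta_N$ that map to a basis, and let each $\rho_j$ be a sufficiently concentrated probability density at $u_j$. ∎

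### A.2 Construction of the Generic Set

**Proposition 1.** *There is a dense $G_\delta$ set $\mathcal R\subseteq\mathcal P$ on which the following hold for every $i$.*

- **V1.** *If a tuple $F$ is $i$-free, so is $PF$.*
- **V2.** *If $F$ is $i$-free of length $2n+1$, then $w_i$ is almost everywhere a Borel function of $PF(w)$.*
- **V3.** *If $F,G\in L^\infty$ both depend on $z_i$, then $PF\cdot PG\ne PH$ for every $H\in L^\infty$.*
- **V4.** *If $j\to i$, then $P^\tau(\tanh z_i)$ depends on $w_j$ for every $\tau\ge1$.*
- **V5.** *If $j\in\mathrm{pa}^0(i)$, then $P(\sin z_i\sin z_j)\ne P(\sin z_i)\,P(\sin z_j)$.*

*Proof.* We cover all failures by countably many closed nowhere dense sets and apply Baire's theorem.

**Step 1: Closed exceptional sets.** Let $k\ge1$ be an integer and $\Omega=[-k,k]^n$. Let $\omega,\omega'$ be tests for coordinate $i$ from the countable family. Call $F\in\mathbb B^N$ *$\omega$-detected* if $|\Delta_\omega(F)|\ge1/k$. Define three subsets of $\mathcal P$.

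- $\mathcal E_1$: for some $\omega$-detected $F$, the tuple $PF$ is not $i$-free.
- $\mathcal E_2$, with $N=2n+1$: there are an $\omega$-detected $F$ and a measure $\pi$ on $\Omega\times\Omega$, with both marginals at most Lebesgue measure, such that
$$\int|w_i-\tilde w_i|\,d\pi\ge1/k,\qquad\int|PF(w)-PF(\tilde w)|\,d\pi=0.$$
- $\mathcal E_3$, with $N=1$: there are an $\omega$-detected $F$, an $\omega'$-detected $G$, and $H\in\mathbb B$ with $PF\cdot PG=PH$.

These sets are closed. Along a convergent sequence in $\mathcal P$, pass to a subsequence on which the witnessing functions converge in $\mathbb B$ and the measures converge weakly. By Lemma 1, every defining condition passes to the limit.

After rescaling the functions, a failure of V1 lies in some $\mathcal E_1$, and a failure of V3 lies in some $\mathcal E_3$. Suppose V2 fails for $F$. Let $w$ be standard Gaussian, and let $\tilde w$ be a conditionally independent copy of $w$ given $PF(w)$. Then $PF(w)=PF(\tilde w)$ almost surely, while $w_i\ne\tilde w_i$ with positive probability. For large $k$, the joint law restricted to $\Omega\times\Omega$ witnesses $\mathcal E_2$.

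Now fix one of these sets and a nonempty open set $\mathcal U\subseteq\mathcal P$. Steps 2–4 find a point of $\mathcal U$ outside it.

**Step 2: Reduction to finite rank.** Choose $p\in\mathcal U$, a finite $r'\le r$, and $R\ge k$ such that $\mathcal U$ contains all mechanisms sufficiently $C^{r'}$-close to $p$ on the box where all arguments lie in $[-R,R]$. Write the arguments of $p_j$ as $x=z_j$, $u=z_{\mathrm{pa}^0(j)}$ and $v=w_{\mathrm{pa}^1(j)}$.

In each of these variables, let $\kappa$ be a smooth compactly supported cutoff with values in $[0,1]$ that equals $1$ on the box. Let $\varphi$ be a centered normal density. For a function $a(x,u,v)$, set
$$\mathcal Ta=\varphi(x)+\kappa(u)\kappa(v)\Big[\kappa(x)\,a(x,u,v)-\varphi(x)\int\kappa(x')\,a(x',u,v)\,dx'\Big].$$
This function integrates to $1$ in $x$.

On the box, $\mathcal Tp_j-p_j=\varphi\cdot(1-\int\kappa p_j\,dx')$. We fix the variance of $\varphi$ so large that this difference is as small as required in $C^{r'}$.

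On the support of the cutoffs, $p_j>0$ and $\int\kappa p_j\,dx'\le1-2\delta$ for some $\delta>0$. Choose polynomials $a_j$ sufficiently $C^{r'}$-close to $p_j$ there. Then $\mathcal Ta_j\ge\delta\varphi$ and $(\mathcal Ta_j)_j\in\mathcal U$.

Expanding $a_j$ in monomials of $(x,u)$ puts $\mathcal Ta_j$ in the form
$$p_j^c(x\mid u,v)=\varphi(x)+\kappa(v)\sum_{l=1}^{L_j}c_{jl}(v)\,b_{jl}(x,u),\tag{3}$$
with polynomial coefficients $c=c^0$. The $b_{jl}$ are smooth, integrate to $0$ in $x$, and satisfy $|b_{jl}|\le C\varphi$. We enlarge these lists, giving the new entries coefficient zero in $c^0$. For each test in use, add $\beta_1,\dots,\beta_N$ to list $i$, and add $\rho_j-\varphi$ to list $j$ for $j\ne i$. The new entries have the same three properties.

Let $\mathcal C$ be the vector space of arrays $c=(c_{jl})$ in which $c_{jl}$ is a polynomial in $w_{\mathrm{pa}^1(j)}$ of degree at most $K$. For every large $K$, all $c\in\mathcal C$ near $c^0$ give $p^c\in\mathcal U$. For $w\in\Omega$,
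$$P^cF(w)=Q_F(c(w)),\qquad Q_F(y)=\int F(z)\prod_j\Big(\varphi(z_j)+\sum_ly_{jl}\,b_{jl}(z_j,z_{\mathrm{pa}^0(j)})\Big)dz.\tag{4}$$
Every $Q_F$ belongs to the space $\mathcal Q$ of polynomials that are affine in each block $y_j=(y_{jl})_l$. The dimension $q$ of $\mathcal Q$ does not depend on $K$.

If $\Delta_\omega(F)\ne0$, then some $N\times N$ minor of $\partial Q_F/\partial y_i$ is a nonzero polynomial. To see this, choose the blocks $y_j$, $j\ne i$, so that the $j$th factor in (4) equals $\rho_j$. The minor belonging to $\beta_1,\dots,\beta_N$ then equals $\Delta_\omega(F)$.

**Step 3: A dimension count.** Put $J=n(N+2)$ and $M=(2n+1)q+n+1$. We claim that, for large $K$, almost every $c\in\mathcal C$ has the following three properties.

(i) If $\Theta$ is a nonzero polynomial in $y$ of degree at most $J$, then $\Theta\circ c\not\equiv0$.

(ii) There are no $Q\in\mathcal Q$ and $u\in\mathbb R^n$ such that, for all $m\in[M]$,
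$$\partial_{y_i}Q(c(u+me_i))\ne0\quad\text{and}\quad Q(c(u+me_i))=Q(c(u)).$$

(iii) There are no $Q\in\mathcal Q^{2n+1}$ and points $w^m,\tilde w^m\in\mathbb R^n$, $m\in[M]$, with $2M$ distinct $i$th coordinates, such that for all $m$,
$$\operatorname{rank}\partial_{y_i}Q(c(w^m))=2n+1\quad\text{and}\quad Q(c(w^m))=Q(c(\tilde w^m)).$$

Property (i) says that the linear map $\Theta\mapsto\Theta\circ c$ is injective. The matrix of this map depends polynomially on $c$, so one example suffices. Take $c_{jl}=w_j^{(J+1)^{l-1}}$, which is allowed because $j\in\mathrm{pa}^1(j)$. By uniqueness of expansions in base $J+1$, distinct monomials of degree at most $J$ are sent to distinct monomials.

For (ii) and (iii) we use the following fact. Let a smooth map from an open subset of $\mathcal C\times\mathbb R^a$ to $\mathbb R^b$, with $b>a$, have surjective derivative in $c$. Then its zero set is a manifold of dimension less than $\dim\mathcal C$, so it projects to a null subset of $\mathcal C$.

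In both cases the nonvanishing, rank and distinctness conditions define an open set. In (ii) there are $M$ equations and $q+n<M$ unknowns besides $c$. In (iii) there are $(2n+1)M$ equations and $(2n+1)q+2nM<(2n+1)M$ such unknowns.

To check surjectivity, perturb only the $c_{il}$, by polynomials in $w_i$ of degree less than $2M$. By Lagrange interpolation, the perturbation can vanish at $u$, or at all the $\tilde w^m$, and take arbitrary values $\dot y^m$ at the other $M$ points. The $m$th equation then changes at rate $\partial_{y_i}Q\cdot\dot y^m$. By the nonvanishing or rank condition, these rates can be prescribed arbitrarily. This proves the claim.

Fix such a $c$ with $p^c\in\mathcal U$.

**Step 4: Leaving the exceptional set.** Let $F$ be $\omega$-detected. The nonzero minor from Step 2 has degree at most $nN\le J$. By (i),
$$\operatorname{rank}\partial_{y_i}Q_F(c(w))=N\quad\text{for almost every }w\in\mathbb R^n.\tag{5}$$

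*The set $\mathcal E_1$.* Choose $u$ in the interior of $\Omega$ such that the rank in (5) is $N$ at all points $u+me_i$, $m\in[M]$. For every nonzero $\alpha\in\mathbb R^N$, property (ii) shows that the polynomial $\alpha\cdot Q_F\circ c$ is nonconstant on $u+\mathbb Re_i$. It is then nonconstant on the part of that line inside $\Omega$. By (4) and Lemma 2(b), $P^cF$ is $i$-free. So $p^c\notin\mathcal E_1$.

*The set $\mathcal E_2$.* Suppose $\pi$ is a witness. Restrict it to $\{w_i\ne\tilde w_i\}$, normalize it, and draw $M$ independent pairs. The marginals are absolutely continuous. Hence, almost surely, the $2M$ $i$th coordinates are distinct and the rank in (5) is $2n+1$ at every $w^m$. Also $Q_F(c(w^m))=Q_F(c(\tilde w^m))$ almost surely. This contradicts (iii), so $p^c\notin\mathcal E_2$.

*The set $\mathcal E_3$.* If $P^cF\cdot P^cG=P^cH$, then the polynomial $(Q_FQ_G-Q_H)\circ c$ vanishes on $\Omega$, and hence everywhere. Since $2n\le J$, property (i) gives $Q_FQ_G=Q_H$. By Step 2 the left side has degree $2$ in $y_i$, whereas the right side has degree at most $1$. So $p^c\notin\mathcal E_3$.

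**Step 5: Faithfulness of the edges.** For V4 and V5, it suffices that the countably many numbers
$$P^\tau(\tanh z_i)(e_j)-P^\tau(\tanh z_i)(0)\quad(j\to i),\qquad \mathrm{Cov}_{p(\cdot\mid0)}(\sin z_i,\sin z_j)\quad(j\in\mathrm{pa}^0(i))$$
be nonzero. Each is continuous on $\mathcal P$ by Lemma 1. Each is a polynomial in $s$ along any segment $((1-s)p_j+sp_j^*)_j$. So each has a closed nowhere dense zero set, provided it is nonzero at one point $p^*$.

Let $M_0,M_1$ be the instantaneous and delayed adjacency matrices. Let $p^*$ be the model $Z_t=M_0Z_t+M_1Z_{t-1}+\epsilon_t$ with standard Gaussian noise. Its mean matrix is $A=(\mathrm{Id}-M_0)^{-1}M_1$. Entrywise, $(\mathrm{Id}-M_0)^{-1}\ge\mathrm{Id}+M_0$ and $M_1\ge\mathrm{Id}$. Hence $(A^\tau)_{ij}\ge A_{ij}>0$ whenever $j\to i$, and the first number is positive.

The conditional covariance matrix $\Sigma$ satisfies $\Sigma\ge M_0$ entrywise. The second number is therefore $e^{-(\Sigma_{ii}+\Sigma_{jj})/2}\sinh\Sigma_{ij}>0$. ∎

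### A.3 Proof of Theorem 1

A *feature algebra* is a subalgebra of $L^\infty$ that contains the constants and is closed under bounded almost everywhere limits. By the monotone class theorem, it contains every bounded Borel function of finitely many of its members. Write $L^\infty(z_S)$ for the bounded functions of $z_S$.

**Lemma 3.** *Let $p\in\mathcal R$. If a feature algebra $\mathcal A$ satisfies $P^\tau\mathcal A\subseteq\mathcal A$, then $\mathcal A=L^\infty(z_S)$ for an ancestral set $S$.*

*Proof.* Let $S$ be the set of coordinates on which some member of $\mathcal A$ depends. Then $\mathcal A\subseteq L^\infty(z_S)$.

Let $i\in S$, and choose $F\in\mathcal A$ depending on $z_i$. The function $G=P^\tau F\in\mathcal A$ is continuous, and it depends on coordinate $i$ by V1 and Lemma 2(a). It therefore takes infinitely many values on some line parallel to $e_i$.

By Lemma 2(b), the tuple $\mathbf G=(G,G^2,\dots,G^{2n+1})$ is $i$-free. By V1, so is $P^{\tau-1}\mathbf G$. By V2, coordinate $i$ is a Borel function of $P^\tau\mathbf G$, whose entries lie in $\mathcal A$. Thus $\tanh z_i\in\mathcal A$ for every $i\in S$, and $\mathcal A=L^\infty(z_S)$.

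Finally, if $i\in S$ and $j\to i$, then $P^\tau(\tanh z_i)\in\mathcal A$ depends on coordinate $j$ by V4. So $j\in S$. ∎

**Part (a).** The bounded Borel functions of $\phi\circ g$ form a feature algebra $\mathcal A_\phi$. By the Lusin–Souslin theorem, $g$ has a Borel inverse on its image. Hence $\mathbb E[F(Z_t)\mid X_{t-\tau}]=P^\tau F(Z_{t-\tau})$. It follows that $\phi$ is $\tau$-autonomous exactly when $P^\tau\mathcal A_\phi\subseteq\mathcal A_\phi$.

In that case Lemma 3 gives $\mathcal A_\phi=L^\infty(z_S)$ with $S$ ancestral. Standard Borel spaces embed in $[0,1]$, so this means $\phi(X_t)\simeq Z_{t,S}$.

Conversely, let $S$ be ancestral. Integrating the other coordinates out of (1), in decreasing order, leaves $\prod_{i\in S}p_i$. This involves only $z_S$ and $w_S$, so $L^\infty(z_S)$ is invariant under $P$ and all its powers.

**Part (b).** Conditional independence gives $P(FG)=PF\cdot PG$ for all $F\in\mathcal A_\phi$ and $G\in\mathcal A_{\phi'}$. By V3, $F$ and $G$ cannot depend on a common coordinate. ∎

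### A.4 Proof of Theorem 2

**Part (a).** Iterating (2) expresses $\hat Z_s^{\le b}$ as a function of $\hat Z^{\le b}_{s-\hat\tau}$ and of noises independent of $\hat Z_{s-\hat\tau}$. Hence
$$\hat Z_s^{\le b}\perp\!\!\!\perp\hat X_{s-\hat\tau}\mid\hat Z^{\le b}_{s-\hat\tau}.$$
This is a property of the law of the observed pair. So the encoder $x\mapsto(\hat g^{-1}(x))^{\le b}$, extended by a constant off the image of $\hat g$, is $\tau$-autonomous for the true process.

Theorem 1 gives ancestral sets $S_b$ with $Y_t^{\le b}\simeq Z_{t,S_b}$. They are nested, and $S_{\hat d}=[n]$ by injectivity. With $S_0=\emptyset$, B3 makes all inclusions strict. Put $B_b=S_b\setminus S_{b-1}$.

For the statement on widths, suppose $\hat g^{-1}\circ g$ is a diffeomorphism of $\mathbb R^n$. A continuous function that is almost everywhere a function of certain coordinates is everywhere a function of them. Applying this to the diffeomorphism and its inverse gives mutually inverse $C^1$ maps between $z_{S_b}$ and $y^{\le b}$. Their dimensions therefore agree.

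**Part (b).** Since $S_b$ is ancestral, $Z_{t,S_b}$ is a function of $Z_{t-1,S_b}$ and the current noise vector. Thus $h^{\le b}(Z_t)$ is a function of $h^{\le b}(Z_{t-1})$ and that noise, which is the form (2). No layer is redundant, because $B_b\ne\emptyset$ and $Z_t$ has a density.

**Part (c).** The layer $Y_t^b$ is a function of $Z_{t,S_b}$. Since $Y_t^{<b}\simeq Z_{t,S_{b-1}}$, Theorem 1(b) gives $Y^b_t=\psi(Z_{t,B_b})$ for some $\psi$. By (a), $z_{B_b}$ is almost everywhere a function of $(\psi(z_{B_b}),z_{S_{b-1}})$. By Fubini's theorem we may fix a typical value of $z_{S_{b-1}}$, so $z_{B_b}$ is a function of $\psi(z_{B_b})$ alone.

An instantaneous edge into $B_b$ from outside would start in $S_{b-1}$. Its endpoints would be conditionally independent, contrary to V5.

Under the last hypothesis, Theorem 1(b) shows that the $|B_b|$ coordinates depend on disjoint nonempty subsets of $B_b$. These must be singletons, and the same Fubini argument gives invertibility. ∎

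### A.5 Proof of Theorem 3

The noise has a positive density, so almost sure statements are again almost everywhere statements. We write $\phi$ for $\phi\circ g$.

Suppose $V$ is invariant under all $Df(w)$, and let $A$ be a surjective linear map with kernel $V$. Then $Af(w)$ depends only on $Aw$, so $AZ_t$ is autonomous.

Conversely, let $\phi$ be regular and $1$-autonomous. Put
$$V_z=\ker D\phi(z),\qquad V'_\theta=\ker D(\phi\circ f^{-1})(\theta).$$
We first show that $V'_\theta\subseteq V_{\theta+s}$ for every $\theta$ and every atom $s$ of $\zeta$.

Suppose this fails at $\theta_0$. Then $\phi$ has a coordinate $\chi$ such that $\chi_s=\chi(\cdot+s)$ has a nonzero derivative along some vector of $V'_{\theta_0}$. On a neighborhood $U$ of $\theta_0$, choose a smooth vector field $\xi$ with $\xi(\theta)\in V'_\theta$ and $\xi\cdot\nabla\chi_s=1$. For $\lambda>0$, define
$$G_\lambda(\theta)=\mathbb E\,e^{\mathrm i\lambda\chi(\theta+\epsilon)}.$$

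**Step 1: Autonomy forces decay.** By autonomy, $G_\lambda$ is almost everywhere a Borel function of $\phi\circ f^{-1}$. Hence
$$\int G_\lambda\operatorname{div}(\beta\xi)\,d\theta=0\qquad\text{for all }\beta\in C_c^\infty(U).$$
Indeed, integration by parts proves this identity for smooth functions of $\phi\circ f^{-1}$. The image of the measure $\operatorname{div}(\beta\xi)\,d\theta$ under that map is therefore zero.

Replacing $\beta$ by $\beta e^{-\mathrm i\lambda\chi_s}$ gives
$$\int G_\lambda\,\beta\,e^{-\mathrm i\lambda\chi_s}=\frac1{\mathrm i\lambda}\int G_\lambda\operatorname{div}(\beta\xi)\,e^{-\mathrm i\lambda\chi_s}.$$
Since $|G_\lambda|\le1$, iteration shows that the left side is $O(\lambda^{-m})$ for every $m$.

Let $\Lambda=\prod_{l=1}^L\big(1-(a_l\cdot\nabla)^2\big)$. Then $\Lambda(\beta e^{-\mathrm i\lambda\chi_s})=e^{-\mathrm i\lambda\chi_s}\sum_{j\le2L}\lambda^j\beta_j$, with $\beta_j\in C_c^\infty(U)$ independent of $\lambda$. Consequently,
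$$\Phi(\lambda):=\int G_\lambda\,\Lambda(\beta e^{-\mathrm i\lambda\chi_s})\,d\theta\longrightarrow0\qquad(\lambda\to\infty).$$

**Step 2: An atom prevents decay.** The characteristic function of $\eta=\sum_l\eta_la_l$ is the reciprocal of the symbol of $\Lambda$. So $\mathbb E[(\Lambda\psi)(\theta-\eta)]=\psi(\theta)$ for every test function $\psi$. A change of variables now gives
$$\Phi(\lambda)=\int\mathbb E\,e^{\mathrm i\lambda(\chi(\theta+\zeta)-\chi(\theta+s))}\,\beta(\theta)\,d\theta .$$
Take $\beta$ to be a probability density. Then $\Phi$ is the characteristic function of a real random variable $\Xi$ with $\Pr(\Xi=0)\ge\Pr(\zeta=s)>0$. By dominated convergence, $T^{-1}\int_0^T\Phi(\lambda)\,d\lambda\to\Pr(\Xi=0)$. This contradicts Step 1.

**Step 3: Linearity.** Since the dimensions agree, $V'_\theta=V_{\theta+s}$ for all $\theta$ and all atoms $s$. The continuous map $z\mapsto V_z$ is thus invariant under a dense group of translations. It equals a constant $V$, and so does $V'$. The chain rule gives $Df(w)V=V'_{f(w)}=V$.

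The map $\phi$ is constant on cosets of $V$, and each coset is open and closed in its fiber. Since the fibers are connected, they are the cosets.

**Step 4: The criterion.** The subspace $\{z:z_S=0\}$ is invariant under all Jacobians exactly when $S$ is ancestral. The prefixes of a smooth diffeomorphism of $\mathbb R^n$ are regular encoders. Under B5, the proof of Theorem 2(a) therefore applies unchanged.

If B5 fails, choose an invariant subspace $V$ that is not a coordinate subspace. Complete $A$ to an invertible matrix. The resulting two-layer model satisfies B3 and reproduces the observations. Its first layer $AZ_t$ is not equivalent to any $Z_{t,S}$, since equivalent functions are invariant under the same translations. ∎

### A.6 Proof of Theorem 4

Suppose the statement fails for some $\varepsilon$. Then there are encoders $\phi_k$ with $\mathcal L(\phi_k)\to0$, each of which violates the bound for every ancestral set. Let $\mu$ be the law of $W$, and let $E_k$ be conditional expectation given $\phi_k\circ g$ in $L^2(\mu)$. Pinsker's inequality gives
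$$\|P^\tau F-E_kP^\tau F\|_2^2\le2\mathcal L(\phi_k)\qquad\text{for }F\in\mathcal A_{\phi_k}\cap\mathbb B.\tag{6}$$
Pass to a subsequence along which $E_k$ converges to an operator $E$ in the weak operator topology.

**Step 1: The limiting algebra.** Let
$$\mathcal A=\{F\in L^\infty:\|F-E_kF\|_2\to0\}.$$
If $F,G\in\mathcal A$, then $E_kF\cdot E_kG\in\mathcal A_{\phi_k}$ converges to $FG$, so $FG\in\mathcal A$. The $E_k$ are contractions, so $\mathcal A$ is closed under bounded limits. Thus $\mathcal A$ is a feature algebra.

Let $u\in\mathbb B$. The functions $E_ku$ lie in $\mathbb B$ and converge weakly in $L^2(\mu)$. They therefore converge to $Eu$ in $\mathbb B$. By Lemma 1 and dominated convergence, $P^\tau E_ku\to P^\tau Eu$ in $L^2(\mu)$. Together with (6), this shows that
$$P^\tau Eu\in\mathcal A\qquad\text{for every }u\in L^\infty.\tag{7}$$
Since $Eu=u$ on $\mathcal A$, the algebra is $P^\tau$-invariant. By Lemma 3, $\mathcal A=L^\infty(z_S)$ for an ancestral set $S$.

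**Step 2: Identification of the limit.** By (7), V1 and Lemma 2(a), $Eu$ depends on no coordinate outside $S$. For $F\in\mathcal A$,
$$\langle Eu,F\rangle=\lim_k\langle u,E_kF\rangle=\langle u,F\rangle.$$
So $E$ is conditional expectation given $z_S$. Moreover,
$$\|E_ku\|_2^2=\langle E_ku,u\rangle\to\langle Eu,u\rangle=\|Eu\|_2^2,$$
so $E_ku\to Eu$ in norm.

The $1$-Lipschitz functions bounded by $1$ form a compact subset of $L^2(\mu)$, by the Arzelà–Ascoli theorem. The convergence is uniform on this set, which contradicts the choice of the $\phi_k$. ∎

## Appendix B. Limitations

**Genericity.** Condition B2 is typical in the sense of Baire category. It is not an almost-sure statement under a prior, and it does not certify a particular model or parametric family. Theorem 3 does so only under B4, which excludes Gaussian noise. For exceptional mechanisms that satisfy A2, the theorem of [1] still applies within its narrower class of estimated models, and our results do not imply it there.

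**Scope.** We assume first-order dynamics, a self-lag for every latent, and injective mixing. We do not separate instantaneously dependent coordinates inside a layer, for which [1] invokes [3]. Theorem 4 gives no rate, and all results concern population distributions.
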